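# The Expressive Capacity of Qubits under Readout Noise: An Exact Limit, Error Correction and Feed-forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressive capacity counts the functions of its input that a quantum system can approximate from a finite number of shots. Experiments suggest that correlations raise it, and coding theory suggests that they should also shield it from readout errors. We determine the largest expressive capacity of $L$ qubits read by independent imperfect detectors, exactly, for every $L$ and every number of shots. The maximum is attained only by uncorrelated encodings, so neither entanglement nor an error-correcting code recovers any capacity. Codes can nevertheless move noise between eigentasks. For symmetric errors we find the best exponent of the $k$th noise-to-signal eigenvalue at every rate, and show that the Shannon capacity governs the number of resolvable eigentasks. Finally, feed-forward of the recorded outcomes raises the expressive capacity exponentially, with an exponent that we compute.

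## I. Introduction

A quantum system used for learning turns an input into a histogram of measurement outcomes. Hu *et al.* [1] extended the information processing capacity of Ref. [2] to histograms built from $S$ shots. Their expressive capacity (EC) is a sum over *eigentasks*, orthogonal functions of the input that each carry a noise-to-signal ratio (NSR). In simulations and on a superconducting processor, they found that device errors raised the leading NSR eigenvalues, while correlations between outcomes flattened the spectrum and increased the EC. They present the latter as an empirical trend.

These two observations suggest a question: *can correlations win back the capacity that readout errors remove?* There is reason to expect so. Correlating $L$ bits through a code lets exponentially many messages pass through noisy detectors almost unharmed.

Earlier work shows that noise reduces capacity [3], and bounds the capacity when the outputs vary slowly with the input [4]. The EC has been used to compare particular measurements [5] and dynamics [6], and majority voting is known to prolong a reservoir's memory [7]. We know of no determination of the optimal EC for a noisy readout.

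In information theory the relevant eigenvalues are called principal inertia components. They are known when the bits are independent [8, 9]. For dependent bits, Polyanskiy and Wu [10], building on Evans and Schulman [11], bounded the first nontrivial one by comparing the channel with an erasure channel. Makur and Polyanskiy [12] put such comparisons in quadratic form. We use their comparison, which already leads quickly to a single-shot bound. At general $S$ the whole spectrum is needed, and it cannot be bounded one eigenvalue at a time, because codes do improve individual eigenvalues.

In this article we bound every *tail sum* of the spectrum instead. This gives the exact maximum of the EC and all of its maximizers, and answers the question in the negative. We then quantify two things that correlations can do: protect selected eigentasks, and increase the EC when they are created by feed-forward.

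## II. Theoretical Analysis

### A. Sampling Noise and Readout Noise

An input $u\sim p(u)$ is encoded in an arbitrary $L$-qubit state $\hat\rho(u)$. An ideal measurement would return $b\in\{0,1\}^L$ with probability $q_b(u)=\langle b|\hat\rho(u)|b\rangle$. Detector $l$ instead records a symbol $z_l$ from a finite alphabet with probability $W_l(z_l|b_l)$. The expected features are therefore

$$x_z(u)=\sum_b W(z|b)\,q_b(u),\qquad W(z|b)=\prod_{l=1}^L W_l(z_l|b_l). \tag{1}$$

We assume $W_l(z|b)>0$ and $W_l(\cdot|0)\ne W_l(\cdot|1)$. This allows unequal detectors, asymmetric errors and digitized analog records. It also allows single-qubit noise before a two-outcome detector, since the two resulting measurement operators commute.

Let $\mathbf G=\mathbb E_u[\boldsymbol x\boldsymbol x^T]$ and $\mathbf D=\mathrm{diag}(\mathbb E_u[\boldsymbol x])$. Let $1=\alpha_0\ge\alpha_1\ge\cdots$ be the eigenvalues of $\mathbf D^{-1}\mathbf G$, padded with zeros. As shown in Ref. [1], the NSR of the $k$th eigentask is $\beta_k^2=\alpha_k^{-1}-1$, and the EC is

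$$C_T(S)=\sum_k\frac1{1+\beta_k^2/S}=\sum_k\phi_S(\alpha_k),\qquad \phi_S(\alpha)=\frac{S\alpha}{1+(S-1)\alpha}. \tag{2}$$

We write $K_c(S)$ for the number of *resolvable* eigentasks, those with $\beta_k^2<S$.

Our upper bounds hold for every input distribution. Our constructions can be realized for every atomless one, including the uniform distribution on $[-1,1]$, and suprema refer to that case. A table of symbols is given in Appendix A.

### B. Maximal Expressive Capacity

Each detector enters through one number,

$$\lambda_l=\max_{0\le\pi\le1}g_l(\pi),\qquad g_l(\pi)=1-\sum_z\frac{W_l(z|0)W_l(z|1)}{(1-\pi)W_l(z|0)+\pi W_l(z|1)}. \tag{3}$$

The function $g_l$ is strictly concave and vanishes at $0$ and $1$. It thus has a unique maximizer $\pi_l\in(0,1)$, and $0<\lambda_l<1$. For a two-outcome detector with error probabilities $\epsilon_0$ and $\epsilon_1$,

$$\lambda_l=\Big(\sqrt{(1-\epsilon_0)(1-\epsilon_1)}-\sqrt{\epsilon_0\epsilon_1}\Big)^2 . \tag{4}$$

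For $A\subseteq[L]$ put $\lambda_A=\prod_{l\in A}\lambda_l$, and let $\lambda_{(0)}\ge\lambda_{(1)}\ge\cdots$ list these $2^L$ numbers in decreasing order. The main result is proven in Appendix B.

**Result 1.** *For every encoding and every $j\ge0$,*

$$\sum_{k\ge j}\alpha_k\le\sum_{k\ge j}\lambda_{(k)}. \tag{5}$$

*Hence $\sum_k\phi(\alpha_k)\le\sum_A\phi(\lambda_A)$ for every nondecreasing concave $\phi$ with $\phi(0)=0$. In particular, for every $S\ge1$,*

$$C_T(S)\le C_T^\star(S)\equiv\sum_{A\subseteq[L]}\frac{1}{1+(\lambda_A^{-1}-1)/S}. \tag{6}$$

*At any given $S$, equality holds in (6) if and only if $\hat\rho(u)=|b(u)\rangle\langle b(u)|$ almost surely, with the bits $b_l(u)$ independent and $\Pr[b_l=1]=\pi_l$.*

The same encodings are therefore optimal for all $S$. They exclude two kinds of correlation. The first is correlation at a fixed input, which the expected total correlation $\bar{\mathcal T}$ of Ref. [1] measures. Convexity alone rules it out. The second is correlation after averaging over inputs, which is the kind that a code supplies. Ruling this out is the substance of the result.

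### C. Identical Detectors

From here on, each bit is flipped with probability $\epsilon\in(0,\frac12)$, so that $\lambda_l=\lambda=(1-2\epsilon)^2$ and $\pi_l=\frac12$. An optimal encoding writes the first $L$ binary digits of a uniform input onto the qubits, and

$$C_T^\star(S)=\sum_{m=0}^L\binom Lm\phi_S(\lambda^m),\qquad C_T^\star(1)=(1+\lambda)^L. \tag{7}$$

The factor $\phi_S(\lambda^m)$ falls from $1$ to $0$ over a window of bounded width around $m=\ln S/\ln(1/\lambda)$. With $\Phi$ the standard normal distribution function, the central limit theorem gives

$$2^{-L}C_T^\star(S)\to\Phi(t)\quad\text{when}\quad S=(1-2\epsilon)^{-(L+t\sqrt L)},\ \ L\to\infty. \tag{8}$$

No encoding can therefore retain a fixed fraction of the $2^L$ features with fewer than $(1-2\epsilon)^{-L+O(\sqrt L)}$ shots. For $\epsilon=0.02$ and $S=2^{14}$, the optimal fraction falls to one half near $L=240$.

This is consistent with the six-qubit experiments of Ref. [1]. Their circuits lie well below the ceiling, and correlations help them climb toward it.

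## III. What Correlations Can Do

### A. Protecting Individual Eigentasks

For $L=2$ the optimal spectrum is $(1,\lambda,\lambda,\lambda^2)$. The repetition code $\{00,11\}$ gives $(1,\frac{2\lambda}{1+\lambda},0,0)$, improving one eigentask at the cost of two. We now determine how far a single eigenvalue can be improved at large $L$.

Logarithms are to base two. Let $h$ be the binary entropy, with inverse $h^{-1}$ taking values in $[0,\frac12]$, and let $d(\delta\|\epsilon)$ be the binary relative entropy. Define

$$c(\delta)=-\delta\log\epsilon-(1-\delta)\log(1-\epsilon),\qquad \delta_1=\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)^2},$$

$$R_0=1-h(\epsilon),\qquad R_1=1-c(\delta_1),\qquad R_2=h\Big(\frac{\lambda}{1+\lambda}\Big).$$

Here $R_0$ is the Shannon capacity of a detector, and $R_0<R_1<R_2$. The following is proven in Appendix C.

**Result 2.** *Let $0\le R<1$ and $k=\lfloor2^{RL}\rfloor$. Then $L^{-1}\log\inf(1+\beta_k^2)\to E(R)$ as $L\to\infty$, where the infimum is over encodings and*

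$$E(R)=\begin{cases}0,&R\le R_0,\\ d(\delta\|\epsilon)\ \text{ with }c(\delta)=1-R,&R_0\le R\le R_1,\\ R-\log(1+\lambda),&R_1\le R\le R_2,\\ h^{-1}(R)\log(1/\lambda),&R_2\le R<1.\end{cases} \tag{9}$$

*For $R<R_0$, moreover, $\inf\beta_k^2\to0$. For fixed $S$, with $v=\epsilon(1-\epsilon)\log^2\frac{1-\epsilon}{\epsilon}$,*

$$\log\sup K_c(S)=LR_0+\sqrt{Lv}\;\Phi^{-1}\Big(\frac S{S+1}\Big)+O(\log L). \tag{10}$$

Equation (10) has the form of the normal approximation in channel coding [13], with $S/(S+1)$ in the role of the error probability. The second branch of (9) differs from the strong converse exponent [14], in which $\delta$ is fixed by $h(\delta)=1-R$.

The two figures of merit of Ref. [1] thus have very different optimizers. At fixed $S$, the encoding that maximizes $C_T$ resolves only the eigentasks with $\lambda^m>1/(S+1)$, which are polynomially many. Its exponential capacity consists almost entirely of unresolved eigentasks. A good code resolves exponentially many eigentasks, yet has smaller $C_T$.

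### B. Feed-forward

Suppose now that the $L$ detectors fire in sequence, once each. Operations between them may depend on $u$ and on the outcomes *recorded* so far. Such feedback cannot increase the Shannon capacity [15], but it does increase the EC. For $0<\theta\le1$ let

$$F(\theta)=\max_{0\le\pi\le1}\sum_{z=0,1}\left[\frac{(1-\pi)W(z|0)^{1+1/\theta}+\pi W(z|1)^{1+1/\theta}}{W(z|0)}\right]^{\theta}, \tag{11}$$

where $W$ refers to one detector. The following is proven in Appendix D.

**Result 3.** *With feed-forward and any fixed $S$,*

$$\lim_{L\to\infty}\frac1L\log\sup C_T(S)=\Gamma\equiv\inf_{0<\theta\le1}\log F(\theta). \tag{12}$$

*For every $\epsilon\in(0,\frac12)$,*

$$\log(1+\lambda)<\Gamma\le\log(1+\sqrt\lambda), \tag{13}$$

*with equality on the right if and only if $\epsilon\le\frac15$.*

For $\epsilon\le\frac15$, feed-forward therefore raises the retained fraction $C_T/2^L$ from $(1-2\epsilon+2\epsilon^2)^L$ to $(1-\epsilon)^L$, up to subexponential factors. The circuit writes the digits of the input block by block, and after the first block containing an error it writes only zeros. Failed runs then mostly produce recognizable records and rarely contaminate successful ones. The idea is related to the confirm-or-deny signaling of Yamamoto and Itoh [16].

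Here total correlation is provably necessary. If the record has $\bar{\mathcal T}=0$, then $\boldsymbol x(u)$ is almost surely a product distribution with marginals in $[\epsilon,1-\epsilon]$. It is then of the form (1), and Result 1 applies.

## IV. Discussion

Correlations created before independent noisy detectors cannot raise the maximal EC. They can concentrate it into well-resolved eigentasks, up to the Shannon limit. Correlations created in response to the detectors' own records do raise it. Equation (6) depends only on calibration data, and so gives an attainable benchmark for any circuit without feed-forward.

We have placed no restriction on how fast the encoding varies with $u$. The optimal encodings are piecewise constant, and a restricted ansatz may fall far short of them. Results 2 and 3 are proven only for identical symmetric errors. Qudit detectors, correlated readout errors and joint quantum measurements performed after the noise are not covered.

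## Appendix A: Table of Symbols

| Symbol | Meaning |
|---|---|
| $b,\ z$ | Ideal and recorded outcomes |
| $P,\ Q$ | Their distributions, averaged over inputs |
| $\alpha_k$ | Eigenvalues of $\mathbf D^{-1}\mathbf G$, equal to $1/(1+\beta_k^2)$ |
| $\alpha_k^\star$ | Supremum of $\alpha_k$ over encodings |
| $\lambda_l,\ \pi_l$ | Maximum and maximizer in (3) |
| $\kappa_t$ | $\epsilon^t+(1-\epsilon)^t$; in particular $2\kappa_2=1+\lambda$ |

## Appendix B: Expressive Capacity with Readout Noise

### 1. Reduction to basis states

Let $P(b)=\mathbb E_u[q_b(u)]$ and $Q(z)=\sum_bP(b)W(z|b)$, so that $\mathbf D=\mathrm{diag}(Q)$. Write $W_b$ for the vector $W(\cdot|b)$. Then

$$\sum_bP(b)W_bW_b^T-\mathbf G=\mathbb E_u\big[\mathrm{Cov}_{b\sim q(u)}(W_b)\big]\succeq0. \tag{B1}$$

Hence $\alpha_k\le\alpha_k(P)$, where the $\alpha_k(P)$ are the squared singular values of

$$\mathbf B_{bz}=\sqrt{P(b)}\;W(z|b)\big/\sqrt{Q(z)}. \tag{B2}$$

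The vectors $W_b$ are distinct. So $\sum_k\alpha_k=\sum_k\alpha_k(P)$ if and only if $q(u)$ is almost surely a point mass, that is, $\hat\rho(u)$ is a basis state. In that case the two spectra coincide. Every $P$ is realized by such an encoding when $p$ is atomless.

Equivalently, the $\alpha_k(P)$ are the eigenvalues of the operator $\mathcal K$ on $L^2(P)$ defined by

$$\langle f,\mathcal Kf\rangle=\mathbb E\big[\mathbb E(f(b)\,|\,z)^2\big]=\sum_z\frac{\big(\sum_bP(b)f(b)W(z|b)\big)^2}{Q(z)}. \tag{B3}$$

### 2. Comparison with erasures

This step is the comparison of Refs. [10, 12]. We derive it because we need its equality case.

For one bit with prior $\pi$, Bayes' rule gives $\mathbb E\,\mathrm{Var}(b|z)=\pi(1-\pi)(1-g_l(\pi))$. Every function of one bit is affine, so

$$\mathrm{Var}\,\mathbb E(f|z)=g_l(\pi)\,\mathrm{Var}f. \tag{B4}$$

For two outcomes, $g_l(\pi)=\pi(1-\pi)(1-\epsilon_0-\epsilon_1)^2/[Q(0)Q(1)]$. By the AM–GM inequality, the minimum of $Q(0)Q(1)/[\pi(1-\pi)]$ is $\big(\sqrt{(1-\epsilon_0)(1-\epsilon_1)}+\sqrt{\epsilon_0\epsilon_1}\big)^2$. This gives (4).

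Define the $l$th *erasure detector* to reveal $b_l$ with probability $\lambda_l$ and to return a blank otherwise. Let $O$ be the record of all detectors other than $l$, each of either type. Put $\tilde f=\mathbb E(f|O,b_l)$ and $\pi_O=\Pr[b_l=1|O]$. Given $b_l$, the symbol $z_l$ is independent of $(b,O)$. Applying (B4) conditionally on $O$ therefore gives

$$\mathbb E\big[\mathbb E(f|O,z_l)^2\,\big|\,O\big]=\mathbb E(f|O)^2+g_l(\pi_O)\,\mathrm{Var}(\tilde f|O). \tag{B5}$$

For the erasure detector, the same formula holds with $\lambda_l$ in place of $g_l(\pi_O)$. Replacing the detectors one at a time, in any order, can thus only increase (B3). Consequently

$$\mathcal K\preceq\mathcal E\equiv\mathbb E_\Omega[\Pi_\Omega]. \tag{B6}$$

Here $\Omega$ is a random set containing each $l$ independently with probability $\lambda_l$. The operator $\Pi_\Omega$ is the orthogonal projector in $L^2(P)$ onto functions of $(b_l)_{l\in\Omega}$.

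### 3. Tail sums

Let $\chi_A(b)=(-1)^{\sum_{l\in A}b_l}$. For a general $P$ these parities are neither orthogonal nor linearly independent in $L^2(P)$. We use only the fact that $\{\chi_A:A\subseteq\Omega\}$ spans the range of $\Pi_\Omega$.

For $j\ge2^L$ both sides of (5) vanish. Otherwise let $\mathcal J$ consist of $j$ sets $A$ with the largest $\lambda_A$. Let $\Pi$ be the orthogonal projector onto $\mathrm{span}\{\chi_A:A\in\mathcal J\}$. Its rank is at most $j$, so Ky Fan's maximum principle and (B6) give

$$\sum_{k\ge j}\alpha_k(P)\le\mathrm{Tr}[(1-\Pi)\mathcal K]\le\mathbb E_\Omega\,\mathrm{Tr}[(1-\Pi)\Pi_\Omega]. \tag{B7}$$

Fix $\Omega$ and let $N=\mathrm{span}\{\chi_A:A\subseteq\Omega,\ A\in\mathcal J\}$. This space lies in the ranges of both $\Pi$ and $\Pi_\Omega$. Its codimension in the range of $\Pi_\Omega$ is at most $\#\{A\subseteq\Omega:A\notin\mathcal J\}$.

Extend an orthonormal basis of $N$ to an orthonormal basis $\{e_i\}$ of that range. The vectors in $N$ are annihilated by $1-\Pi$, so

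$$\mathrm{Tr}[(1-\Pi)\Pi_\Omega]=\sum_i\|(1-\Pi)e_i\|^2\le\#\{A\subseteq\Omega:A\notin\mathcal J\}. \tag{B8}$$

Since $\Pr[A\subseteq\Omega]=\lambda_A$, the average of the right side is $\sum_{A\notin\mathcal J}\lambda_A$. This proves (5).

For $t\ge0$ and any decreasing nonnegative sequence,

$$\sum_k\min(\alpha_k,t)=\min_j\Big[jt+\sum_{k\ge j}\alpha_k\Big].$$

Thus (5) gives $\sum_k\min(\alpha_k,t)\le\sum_A\min(\lambda_A,t)$. On the finitely many values involved, a nondecreasing concave $\phi$ with $\phi(0)=0$ agrees with a nonnegative combination of the functions $\min(\cdot,t)$. This proves the inequality for $\phi$, and hence (6).

### 4. Equality

For the basis-state encoding with independent bits of bias $\pi_l$, the matrix $\mathbf B$ is a tensor product. By (B4), its $l$th factor has squared singular values $1$ and $\lambda_l$. So equality holds in (6).

Conversely, suppose that equality holds at some $S$. The function $\phi_S(\alpha)-\alpha/S$ is itself concave and nondecreasing on $[0,1]$. Equality must therefore hold for the linear part separately, and so throughout the chain

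$$\sum_k\alpha_k\le\mathrm{Tr}\,\mathcal K\le\mathrm{Tr}\,\mathcal E=\mathbb E_\Omega[\mathrm{rank}\,\Pi_\Omega]\le\mathbb E_\Omega\big[2^{|\Omega|}\big]=\sum_A\lambda_A .$$

The first inequality forces a basis-state encoding. The last, applied to $\Omega=[L]$, forces $P$ to have full support. The second forces $\mathcal K=\mathcal E$, so that no replacement step in Section B2 changes (B3) for any $f$.

Now replace detector $l$ last, and take $f=b_l$. With positive probability, $O$ reveals any prescribed values $b_{-l}$ of all the other bits, and then $\mathrm{Var}(b_l|O)>0$. By (B5), $g_l(\Pr[b_l=1|b_{-l}])=\lambda_l$. Hence $\Pr[b_l=1|b_{-l}]=\pi_l$ for every $l$ and every $b_{-l}$, and $P$ is the stated product distribution. ∎

## Appendix C: Optimal Noise-to-Signal Eigenvalues

By Section B1, $\alpha_k^\star=\sup_P\alpha_k(P)$. For $w>0$ let

$$\mathcal B_b=\{z:W(z|b)\ge w\},\qquad \gamma(w)=W(\mathcal B_b|b).$$

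The set $\mathcal B_b$ is a Hamming ball, and $\gamma(w)$ does not depend on $b$.

### 1. A ratio inequality

Fix $P$, and let $Q'$ be the recorded distribution for a flip probability $\epsilon'\in(0,\epsilon]$. We claim that

$$\sum_z\frac{Q'(z)}{Q(z)}\le2^L. \tag{C1}$$

One obtains $Q$ from $Q'$ by keeping each bit with probability $(1-2\epsilon)/(1-2\epsilon')$ and otherwise replacing it by a fair coin. So $Q=\mathbb E_\Omega[Q'_\Omega]$, where $\Omega$ is the set of kept bits. Here $Q'_\Omega(z)$ is the average of $Q'$ over the subcube of strings that agree with $z$ on $\Omega$.

By convexity, $1/Q\le\mathbb E_\Omega[1/Q'_\Omega]$. On each subcube, the sum of $Q'/Q'_\Omega$ equals the size of that subcube. This gives (C1).

### 2. Upper bound

Write $\mathbf B=\mathbf B^++\mathbf B^-$, where $\mathbf B^+$ keeps the entries with $z\in\mathcal B_b$. For any vector $a$, the Cauchy–Schwarz inequality gives

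$$\sum_z\frac1{Q(z)}\Big(\sum_{b:\,z\in\mathcal B_b}a_b\sqrt{P(b)}\,W(z|b)\Big)^2\le\sum_ba_b^2\,W(\mathcal B_b|b).$$

Thus $\|\mathbf B^+\|^2\le\gamma(w)$ in operator norm.

Let $0\le s\le1$. On the entries of $\mathbf B^-$ we have $W^2\le w^{1-s}W^{1+s}$. Moreover $W^{1+s}=\kappa_{1+s}^LW'$, where $W'$ is the readout with flip probability $\epsilon'=\epsilon^{1+s}/\kappa_{1+s}\le\epsilon$. By (C1), the squared Frobenius norm of $\mathbf B^-$ is at most $w^{1-s}\kappa_{1+s}^L2^L$. Weyl's inequality for singular values now yields

$$\sqrt{\alpha_k^\star}\le\sqrt{\gamma(w)}+\sqrt{\frac{w^{1-s}\kappa_{1+s}^L2^L}{k+1}}. \tag{C2}$$

Markov's inequality gives $\gamma(w)\le w^{-s}\kappa_{1+s}^L$. Choosing $w=(k+1)2^{-L}$, we obtain

$$\alpha_k^\star\le4\Big(\frac{2^L}{k+1}\Big)^{s}\kappa_{1+s}^L. \tag{C3}$$

### 3. Lower bound

We use a standard packing of the kind introduced by Feinstein [17]. For $0<\xi\le\frac15$ and any integer $M$ with $1\le M\le\xi w2^L/4$, we claim that

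$$\alpha^\star_{M-1}\ge(1-5\xi)\,\gamma(w). \tag{C4}$$

Assume $\gamma=\gamma(w)>0$. Draw $2M$ independent uniform strings $b^i$, with balls $\mathcal B_i$. By symmetry, $W(\mathcal B_j|b^i)=W(\mathcal B_i|b^j)$. Put $t_i=\sum_{j\ne i}W(\mathcal B_j|b^i)$. A ball has at most $\gamma/w$ points, so

$$\mathbb E[t_i]\le\frac{2M\gamma}{w2^L}\le\frac{\xi\gamma}2.$$

Some realization therefore has $M$ indices with $t_i\le\xi\gamma$. Keep only these strings. They are distinct because $t_i<\gamma$.

Let $Z_j=\mathcal B_j\setminus\bigcup_{i\ne j}\mathcal B_i$, and define the $M\times M$ matrix $Y_{ij}=W(Z_j|b^i)$. Its diagonal entries lie in $[(1-\xi)\gamma,\gamma]$. Its off-diagonal row and column sums are at most $\xi\gamma$. Hence its smallest singular value is at least $(1-2\xi)\gamma$, and its column sums are at most $(1+\xi)\gamma$.

Let $P$ be uniform on the kept strings. Applying Cauchy–Schwarz within each of the disjoint sets $Z_j$ in (B3) gives

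$$\langle f,\mathcal Kf\rangle\ge\frac1M\sum_j\frac{\big(\sum_if(b^i)Y_{ij}\big)^2}{\sum_iY_{ij}}\ge\frac{(1-2\xi)^2}{1+\xi}\,\gamma\,\langle f,f\rangle .$$

All $M$ eigenvalues of $\mathcal K$ obey this bound, and (C4) follows.

### 4. The exponent

For $\delta=\epsilon^{1+s}/\kappa_{1+s}$, direct substitution gives

$$d(\delta\|\epsilon)=-s\,c(\delta)-\log\kappa_{1+s}. \tag{C5}$$

As $s$ runs from $0$ to $1$, $\delta$ decreases from $\epsilon$ to $\delta_1$, and $1-c(\delta)$ increases from $R_0$ to $R_1$. Similarly, for $\mu=\lambda^\nu/(1+\lambda^\nu)$,

$$h(\mu)=\nu\mu\log(1/\lambda)+\log(1+\lambda^\nu). \tag{C6}$$

At $s=1$ and $\nu=1$, these identities show that the branches of (9) agree at $R_1$ and $R_2$. They also give $R_1<R_2$. Indeed, by Jensen's inequality,

$$R_1-\log(1+\lambda)=d(\delta_1\|\epsilon)\le\log\frac{\kappa_3}{\kappa_2^2}=\log\Big(1+\frac{\lambda(1-\lambda)}{(1+\lambda)^2}\Big)<\frac{\lambda\log(1/\lambda)}{1+\lambda}=R_2-\log(1+\lambda).$$

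Now take $k=\lfloor2^{RL}\rfloor$, so that $k+1>2^{RL}$.

*Rates $R\le R_1$.* For $R\ge R_0$, Eqs. (C3) and (C5) give $\alpha_k^\star\le4\cdot2^{-LE(R)}$. For $R<R_0$ the bound $\alpha_k^\star\le1$ suffices.

For the lower bound, apply (C4) with $\xi=1/L$, $M=k+1$ and $w=4L(k+1)2^{-L}$. If $n$ is the binomial number of flips, then

$$\gamma(w)=\Pr\big[c(n/L)\le1-R-O(L^{-1}\log L)\big].$$

This tends to $1$ when $R<R_0$. When $R_0\le R\le R_1$, a single binomial term with $n=\delta L-O(\log L)$ contributes $2^{-Ld(\delta\|\epsilon)-o(L)}$.

*Rates $R\ge R_2$.* Choose $\nu\in(0,1]$ so that $\mu=h^{-1}(R)$. Result 1 with $\phi(\alpha)=\alpha^\nu$ gives $(k+1)\alpha_k^\nu\le(1+\lambda^\nu)^L$. By (C6), this implies $\alpha_k\le\lambda^{\mu L}$.

The uncorrelated encoding has $\alpha_k\ge\lambda^m$ whenever $\binom Lm>k$. Such an $m=\mu L+o(L)$ exists.

*Rates $R_1<R<R_2$.* The upper bound is $(k+1)\alpha_k\le(1+\lambda)^L$.

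For the lower bound, write $R=tR_1+(1-t)R_2$. Use the rate-$R_1$ code on $\lfloor tL\rfloor$ qubits, and independently the uncorrelated encoding on the rest. The matrix $\mathbf B$ is then a tensor product, so eigenvalues multiply. More than $2^{RL}$ of them are at least $2^{-L[tE(R_1)+(1-t)E(R_2)]-o(L)}$, and the bracket equals $R-\log(1+\lambda)$. This completes the proof of (9).

### 5. Resolvable eigentasks

The condition $\beta_k^2<S$ means $\alpha_k>1/(S+1)$. The variable $\log[2^LW(z|b)]$ is a sum of $L$ independent, identically distributed terms with mean $R_0$ and variance $v$. By the Berry–Esseen theorem, there are thresholds $w_\pm$ with

$$\log(2^Lw_\pm)=LR_0+\sqrt{Lv}\,\Phi^{-1}\Big(\frac S{S+1}\Big)+O(1),$$

$$\gamma(w_+)\le\frac1{S+1}-\frac1{\sqrt L},\qquad\gamma(w_-)\ge\frac1{S+1}+\frac1{\sqrt L}.$$

For large $L$, (C4) with $\xi=1/L$ gives $\sup K_c\ge\lfloor2^Lw_-/(4L)\rfloor$. Likewise, (C2) with $s=0$ gives $K_c\le\lceil L^22^Lw_+\rceil$ for every encoding. Equation (10) follows. ∎

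## Appendix D: Expressive Capacity with Feed-forward

Since $\alpha\le\phi_S(\alpha)\le S\alpha$, it suffices to treat $S=1$, where $C_T=\sum_z\mathbb E_u[x_z^2]/\mathbb E_u[x_z]$.

Given $u$, each ideal bit is drawn from a distribution that depends on the earlier ideal and recorded bits. Fixing the randomness of these draws gives a deterministic strategy $\sigma$, with $b_l=\sigma_l(z_1,\dots,z_{l-1})$. Its record has distribution $W_\sigma(z)=\prod_lW(z_l|b_l)$. Thus $\boldsymbol x(u)$ is a mixture of the $W_\sigma$, and convexity gives

$$\sup C_T(1)=\sup_P\sum_z\frac{\sum_\sigma P(\sigma)W_\sigma(z)^2}{\sum_\sigma P(\sigma)W_\sigma(z)}. \tag{D1}$$

Each distribution $P$ over strategies is realized by letting $u$ select $\sigma$.

### 1. Upper bound

Fix $\theta\in(0,1]$. For a partial record of length $l$, put

$$Q_l=\sum_\sigma P(\sigma)W_\sigma,\qquad N_l=\sum_\sigma P(\sigma)W_\sigma^{1+1/\theta},$$

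where $W_\sigma$ now denotes the probability of that partial record. By Jensen's inequality for the posterior on $\sigma$, each summand of (D1) is at most $(N_L/Q_L)^\theta$.

Appending a symbol $z$ multiplies $N_l/Q_l$ by

$$\frac{(1-\pi)W(z|0)^{1+1/\theta}+\pi W(z|1)^{1+1/\theta}}{(1-\pi')W(z|0)+\pi'W(z|1)},$$

where $\pi,\pi'\in[0,1]$ depend on the past but not on $z$. The sum over $z$ of the $\theta$th power of this ratio is convex in $\pi'$, so it is largest at $\pi'=0$ or $1$. Exchanging the labels $0$ and $1$ shows that both cases are bounded by $F(\theta)$. Induction from $N_0=Q_0=1$ gives $C_T(1)\le F(\theta)^L$.

### 2. Variational form

For a joint distribution $\tau$ of one pair $(b,z)$, define

$$a(\tau)=H(z)+\mathbb E\log W(z|b),\qquad e(\tau)=\mathbb E\log\frac{W(z|b)}{W(z|0)}-I(b;z).$$

The mutual information is $I(b;z)=\min_\pi\mathbb E_zD\big(\tau(\cdot|z)\,\|\,\mathrm{Bern}(\pi)\big)$. Apply the Gibbs variational formula first to $\tau(\cdot|z)$ and then to the marginal of $z$. For $0<\theta\le1$ this gives

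$$\max_\tau\,[a(\tau)+\theta e(\tau)]=\log F(\theta). \tag{D2}$$

The left side is continuous in $\theta$ on $[0,1]$. The bracket is affine in $\theta$. It is concave in $\tau$, being $(1-\theta)H(z)+\theta H(z|b)$ plus a linear term. The minimax theorem therefore gives

$$\Gamma=\max_\tau\,\big[a(\tau)+\min\{e(\tau),0\}\big]. \tag{D3}$$

### 3. Lower bound

Fix a block length $m$ and a joint type $\tau$ of sequences of length $m$. Use $n=\lfloor L/m\rfloor$ blocks and leave any remaining qubits in $|0\rangle$.

The input selects $n$ independent words $c^1,\dots,c^n$, each uniform among the words whose type is the $b$-marginal of $\tau$. Block $j$ *succeeds* if $(c^j,z^j)$ has joint type $\tau$. The circuit prepares $c^j$ in block $j$ if all earlier blocks succeeded, and prepares zeros otherwise.

Consider records in which the type of every block is the $z$-marginal of $\tau$. By the standard counting of types [18], there are $\mathcal N^n$ of them, with $\mathcal N=2^{mH(z)+O(\log m)}$. For a block of such a record:

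- a random word succeeds with probability $r=2^{-mI(b;z)+O(\log m)}$;
- a successful word has likelihood $w=2^{m\mathbb E\log W(z|b)}$;
- the zero word has likelihood $w_0=2^{m\mathbb E\log W(z|0)}$.

The numerator in (D1) is at least $(rw^2)^n$. Splitting according to the first failed block, the denominator is at most

$$(rw)^n+\sum_{j=1}^n(rw)^{j-1}w_0^{\,n-j}\le(n+1)\max(rw,w_0)^{n-1}.$$

It follows that

$$\liminf_{L\to\infty}\frac{\log\sup C_T(1)}L\ge\frac1m\log\big[\mathcal Nw\min(1,rw/w_0)\big]=a(\tau)+\min\{e(\tau),0\}-O\Big(\frac{\log m}m\Big).$$

Letting $m\to\infty$, with $\tau$ approaching a maximizer of (D3), proves (12).

### 4. Bounds on the exponent

We have $a(\tau)\le\log[2(1-\epsilon)]=\log(1+\sqrt\lambda)$, with equality only when $z=b$ is uniform. For that distribution, $e(\tau)=\frac12\log\frac{1-\epsilon}\epsilon-1$, which is nonnegative exactly when $\epsilon\le\frac15$. By (D3), this proves the right side of (13) and its equality case.

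For the left side, take $\pi=\frac12$ in (11). Strict convexity gives $\sum_zW(z|0)^{-\theta}>2^{1+\theta}$, and the power mean inequality gives $\kappa_{1+1/\theta}^{\theta}\ge\kappa_2$. Hence

$$F(\theta)>2\kappa_{1+1/\theta}^{\theta}\ge1+\lambda\qquad(0<\theta\le1).$$

At $\theta=0$, the left side of (D2) equals $\log(1+\sqrt\lambda)>\log(1+\lambda)$. It is continuous on $[0,1]$, so its minimum $\Gamma$ is strictly larger than $\log(1+\lambda)$. ∎
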